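# A Depth Hierarchy for Lipschitz Generators in the $f$-GAN Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock *et al.* argued in 2017 that depth gives the generator of an $f$-GAN a compact way to model complex densities. To show that depth is *necessary*, one needs a lower bound for sampling. Depth separations for functions do not supply one, because a shallower generator may pick its own latent dimension and any map with the right output law. Lee *et al.* asked the same year for a separation between distributions, and for one between compositions of $\ell$ and $\ell+1$ Barron maps.

We obtain both for Lipschitz generators with Gaussian input. For every $\ell$ and small $\delta$, we construct a smooth density on $\mathbb R^d$ produced by a 2-Lipschitz ReLU generator with $\ell+1$ hidden layers of width $d^{1+\delta}$. Consider any generator with $\ell$ hidden layers of width $\exp(d^c)$ whose layerwise Lipschitz constants have product at most $d^c$. It misses this density by $d^{1/2-\delta}$ in Wasserstein distance and by $1-\exp(-d^{1-3\delta})$ in total variation, whatever its latent dimension, weights and activations. The main tool is a reduction that ignores the architecture: for a suitable encoding of a function as a distribution, every Lipschitz map that samples the distribution also computes the function.

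## 1 Introduction

In the $f$-GAN game [15], a generator $G$ turns a Gaussian vector into a sample whose law $\mathsf Q_G$ should be close to a target $\mathsf P$. Nock *et al.* [14] factored the density of a deep invertible generator in terms of escorts of deformed exponential families. They noted that a single layer of the same design would need more parameters to hold as many factors. This compares two particular representations, and it leaves open the question behind it: are there distributions that a small deep generator produces and that no shallower generator of reasonable size can approach?

For *functions*, much is known. Two hidden layers can be exponentially smaller than one [9, 7, 18, 4], and growing depth can beat bounded depth [20]. Safran [17] recently separated all adjacent depths of ReLU networks, for inputs at exponential distance from the origin. At polynomial scales, an unrestricted hierarchy would settle open problems on threshold circuits [22].

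None of these results bounds a generator, since sampling can be easier than computing. The classical example is parity [23]. For uniform bits $z_i$, the string $(z_1\oplus z_2,\dots,z_n\oplus z_{n+1},z_1\oplus z_{n+1})$ is a uniform string followed by its parity, yet each output reads two bits. Lee *et al.* [12] separated Barron functions [2] from their compositions, and stated as open both the analogue for distributions and the separation of $\ell$ compositions from $\ell+1$.

The lower bounds we know for generative networks concern something else. They take the latent dimension smaller than the data dimension [1], fix an invertible architecture [11], bound the drift along a prescribed denoising path [8], or use isoperimetry, which does not see depth [19]. Sampling lower bounds are also known for Boolean $\mathrm{AC}^0$ circuits [23, 13].

**Our first contribution** is a general reduction from computing to sampling. We encode any Lipschitz function $F$ as a distribution $\mathsf P_F$ such that
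$$\boxed{\ G\text{ is Lipschitz and }\mathsf Q_G\approx \mathsf P_F\ \Longrightarrow\ G\text{ computes }F\text{ on an affine slice of its latent space.}\ }\tag{1}$$
Nothing is assumed about the architecture or the latent dimension.

**Our second contribution**, the main one, is a hierarchy at every depth. For each $\ell$, there is a $\mathsf P$ produced by $\ell+1$ layers of nearly linear size such that
$$\boxed{\ \ell\text{ Lipschitz layers of size }e^{d^c}\ \Longrightarrow\ W_1(\mathsf Q_G,\mathsf P)\ge d^{1/2-\delta}\ \text{ and }\ \mathrm{TV}(\mathsf Q_G,\mathsf P)\to1 .\ }\tag{2}$$
Samples of $\mathsf P$ have norm $O(\sqrt d)$, so the Wasserstein gap is nearly the scale of the data. With one layer missing, every $f$-divergence tends to its largest possible value, and an explicit discriminator detects the failure from one sample. To our knowledge, no superpolynomial depth separation for sampling in Wasserstein distance with a free latent dimension was known, even for $\ell=1$.

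**Our last contribution** concerns the Lipschitz budget, which is a small power $d^c$ in (2). For one hidden layer, a different argument raises it to $d^{1/2-\delta}$, at inverse polynomial accuracy. We do not remove the Lipschitz assumption.

Section 2 gives definitions, Sections 3 and 4 formalize (1) and (2), and Section 5 draws consequences. The proofs are in the Appendix.

## 2 Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. For an $r\times r$ matrix, $\mathrm{Dev}\,M=M-\frac{\mathrm{tr}M}{r}I$.

A *generator* is a map $G:\mathbb R^m\to\mathbb R^d$ with $m$ arbitrary, and $\mathsf Q_G$ is the law of $G(z)$ for $z\sim N(0,I_m)$. Wasserstein and total variation distances are written $W_q$ and $\mathrm{TV}$. For convex $f$ with $f(1)=0$, $I_f$ is the $f$-divergence. It is the value of the $f$-GAN game against an unrestricted discriminator [15].

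**Definition 1.** A *layer of size $N$* is a 1-Lipschitz map $g:\mathbb R^a\to\mathbb R^b$, with $a,b$ arbitrary, that is the sum of an affine map and one of the following.

- **(R)** A sum $\sum_{j\le N}h_j(\langle w_j,x\rangle)$ of ridge functions, with unit vectors $w_j$ and continuous $h_j:\mathbb R\to\mathbb R^b$ of at most polynomial growth.
- **(B)** A Barron map $\mathrm{Re}\int(e^{\mathrm i\langle\omega,x\rangle}-1)\,d\nu(\omega)$, with $\nu$ a $\mathbb C^b$-valued measure and $\int|\omega|\,d|\nu|\le N$.

The class $\mathcal G(\ell,N,L)$ consists of the maps $L\cdot g_\ell\circ\dots\circ g_1$, where each $g_i$ is a layer of size $N$. We let $\mathcal G(0,N,L)$ be the affine maps.

**Remark.** Cut a network with $\ell$ hidden layers of width $N$ into $\ell$ one-hidden-layer blocks. If the Lipschitz constants of the blocks have product at most $L$, then rescaling the intermediate spaces puts the network in $\mathcal G(\ell,N,L)$. This covers networks with 1-Lipschitz activations and spectrally normalized weights, a normalization used for generators in practice [24]. It is much weaker than that normalization, since individual weights are unbounded and each neuron may have its own activation.

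Composing a layer, on either side, with a 1-Lipschitz affine map gives a layer of the same size.

## 3 From sampling to computing

The graph of $F$ is a poor encoding of $F$, as parity shows: the generator can choose coordinates in which $F$ is simple. We therefore evaluate $F$ in many coordinate systems at once.

**The encoding** — Let $F:\mathbb R^r\to\mathbb R^r$ be $\Pi$-Lipschitz, with $r\ge2$. Fix $L,S\ge1$, an integer $\Omega\ge400$, and a multiple $k$ of $r$ with $k\ge(4\Omega r)^2$. Put $p=\Omega k/r$. A *frame* is a family $V_1,\dots,V_p\in\mathbb R^{k\times r}$, each with orthonormal columns, such that
$$\sum_iV_iV_i^\top=\Omega I,\qquad \sum_i\|\mathrm{Dev}(V_i^\top MV_i)\|_F^2\le6\|M\|_F^2\quad\text{for all }M\in\mathbb R^{k\times k}.\tag{3}$$
Frames exist (Lemma 8). Given one, set
$$\Psi(u)=\big(\alpha F(\Lambda V_i^\top u)\big)_{i\le p},\qquad \Lambda=20SL^2,\qquad \alpha=\frac1{\Pi\Lambda\sqrt\Omega}.\tag{4}$$
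By (3), $\Psi$ is 1-Lipschitz. Let $\mathsf P_F$ be the law of $(u,\Psi(u))$ for $u\sim N(0,I_k)$.

**Theorem 2.** *Let $G=(U,Y):\mathbb R^m\to\mathbb R^k\times(\mathbb R^r)^p$ be any $L$-Lipschitz map such that, for a standard Gaussian input,*
$$\mathbb E|U-\mathbb EU|^2\ge0.9k,\qquad \|Y-\Psi(U)\|_2\le2\sqrt{k/\Omega}.\tag{5}$$
*Then there are an index $i$, a 1-Lipschitz affine map $A:\mathbb R^r\to\mathbb R^m$, a point $o\in\mathbb R^r$ and a scale $s\ge S$ such that, for $x\sim N(o,s^2I_r)$,*
$$\big\|\alpha^{-1}Y_i(A(x))-F(x)\big\|_2\le 6L\Pi\Lambda\sqrt{r/\Omega}.$$

(Proof in Appendix A.) Both conditions in (5) hold as soon as $W_2(\mathsf Q_G,\mathsf P_F)\le\sqrt{k/\Omega}$, so this is (1).

The reason is geometric. By (3), *every* matrix of moderate norm looks like a multiple of the identity in most of the $V_i$. Hence $V_i^\top U$ is nearly conformal on a suitable slice of latent space, and a nearly conformal map of Gaussian space is nearly a dilation. On that slice the generator cannot reparameterize $F$. The use of random subspaces is in the spirit of the Dvoretzky–Milman theorem.

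## 4 A hierarchy at every depth

Theorem 2 multiplies the Lipschitz constant by $1/\alpha$, which exceeds $\Pi$. So we need a function that stays hard for networks whose Lipschitz budget is far above its own Lipschitz constant.

**A hard function** — Let $\psi(x)=\mathrm{dist}(x,2\mathbb Z)-\frac12$ be the triangle wave, applied coordinatewise. Let $n$ be a power of two and $K=n^b$, with $b$ a positive integer. Set $\Pi_0=r_0=1$ and
$$\Lambda_j=n^5\Pi_{j-1}^2,\qquad \Pi_j=\Lambda_j\Pi_{j-1},\qquad r_j=(n^5K^2r_{j-1})^2 .$$
Put $F_0=\psi$. For $j\ge1$, let $H$ be the orthogonal Hadamard matrix of order $r_j$, with entries $\pm r_j^{-1/2}$. Cut its rows into blocks $H_I$ of $r_{j-1}$ rows, and define
$$F_j(x)=\big(F_{j-1}(\Lambda_jH_I\psi(x))\big)_I\in\mathbb R^{r_j}.$$
Then $F_j$ has $j+1$ nonlinear layers and is $\Pi_j$-Lipschitz. Note that $\Pi_j$ does not depend on $K$.

**Lemma 3.** *Fix $\ell$ and $b$, and let $n$ be large. For every $G:\mathbb R^{r_\ell}\to\mathbb R^{r_\ell}$ in $\mathcal G(\ell,e^n,K)$ and every $x\sim N(o,s^2I)$ with $s\ge n$,*
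$$\|G(x)-F_\ell(x)\|_2\ge\tfrac14\sqrt{r_\ell}.$$

(Proof in Appendix B.) The proof removes one layer at a time by restricting the input. This is the scheme of Håstad's hierarchy theorem [10], and also of [17], where the restriction is to an exponentially small cube. Here we restrict to a subspace almost orthogonal to all first-layer weights, so that every scale stays polynomial. As in [9], we use that a ridge function has its Fourier transform on a line.

**The main theorem** — We now combine Theorem 2 with Lemma 3.

**Theorem 4.** *For every $\ell\ge1$ and $\delta\in(0,\frac14)$ there is $c>0$ such that, for all large $d$, some distribution $\mathsf P$ on $\mathbb R^d$ has the following properties.*

*(i) $\mathsf P$ has a smooth positive density. It is generated exactly by a ReLU network with $\ell+1$ hidden layers of width at most $d^{1+\delta}$ and polynomially bounded weights. This network lies in $\mathcal G(\ell+1,d^{1+\delta},2)$.*

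*(ii) Every generator $G\in\mathcal G(\ell,\exp(d^c),d^c)$, of any latent dimension, satisfies*
$$W_1(\mathsf Q_G,\mathsf P)\ge d^{1/2-\delta},\qquad \mathrm{TV}(\mathsf Q_G,\mathsf P)\ge1-\exp(-d^{1-3\delta}).$$

*The statement also holds with the ReLU network in (i) replaced by a member of $\mathcal G(\ell+1,d^{1+\delta},2)$ whose layers are all of type (B).*

(Proof in Appendix C.) The proof gives $c$ of order $\delta\,6^{-\ell}$. For $\ell=1$, the only Lipschitz constraint is on the map $G$ itself.

## 5 Consequences for deep generators

### 5.1 The value of the $f$-GAN game

**Corollary 5.** *Let $\mathsf P$ be as in Theorem 4, and let $f$ be convex with $f(1)=0$. The minimum of $I_f(\mathsf P\|\mathsf Q_G)$ over $\mathcal G(\ell+1,d^{1+\delta},2)$ is zero. Its infimum over $\mathcal G(\ell,\exp(d^c),d^c)$ tends, as $d\to\infty$, to the largest possible value $f(0^+)+\lim_{t\to\infty}f(t)/t$.*

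Indeed, (ii) gives events $E$ with $\mathsf P(E)\to1$ and $\mathsf Q_G(E)\to0$, uniformly in $G$. It remains to apply the data processing inequality to the partition $\{E,E^c\}$.

The discriminator that achieves this is simple. The proof of Theorem 4 shows that one can take $E$ by thresholding either $|y-\Psi(u)|$ or the distance from $u$ to a fixed point. Both are computable in polynomial time.

### 5.2 Compositions of Barron maps

Lee *et al.* [12] proved that compositions of 1-Lipschitz Barron maps are approximable by deep networks. In that normalization, Theorem 4 answers their two separation questions together. Exponentially large Barron norms cannot make up for one missing composition, even if only the output law has to be matched.

There is one difference of setting. They work on bounded domains, whereas we use a Gaussian input and require the Fourier representation on the whole space.

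### 5.3 How large can the Lipschitz constant be?

Some bound on $L$ is necessary in Definition 1. A single ridge function with a huge Lipschitz constant can trace a curve whose law is close to $\mathsf P$ in $W_1$, as in the space-filling constructions of [1].

For ReLU networks with $\ell\ge3$, dropping the bound would also give an unrestricted depth separation for the Lipschitz function $\Psi$. That is the kind of statement which [22] ties to open circuit lower bounds.

For one hidden layer, we can let $L$ approach $\sqrt d$.

**Theorem 6.** *For every $\delta\in(0,\frac12)$ there is $C$ such that, for all large $d$, some member of $\mathcal G(2,d^C,2)$ generates a distribution $\mathsf P'$ on $\mathbb R^d$ with the following property. Let $G\in\mathcal G(1,N,d^{1/2-\delta})$ with $N=\exp(d^{\delta/3})$. Suppose its layer is of type (B), or is a ReLU network with at most $N$ units and arbitrary weights. Then $W_1(\mathsf Q_G,\mathsf P')\ge d^{-C}$.*

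(Proof in Appendix D.)

## 6 Conclusion

Among Lipschitz generators, each added layer can save exponentially many neurons. This holds for the Wasserstein objective and for the $f$-GAN objectives, and no choice of latent dimension or activation avoids it. Theorem 2 also offers a route from other lower bounds for functions to lower bounds for distributions.

Our results do not cover arbitrary polynomial Lipschitz constants. Whether polynomial-size ReLU generators with one and two hidden layers can be separated in $W_1$, at inverse polynomial accuracy and with no Lipschitz restriction, remains open.

## Appendix: standard facts

Besides Hoeffding's inequality and the usual net, symmetrization and contraction arguments [5, 6], we use the following.

**(F1) Gaussian analysis.** A Lipschitz map $U$ of a standard Gaussian vector is the orthogonal sum of its Hermite components $U_q$, $q\ge0$. The Jacobian $\nabla U_q$ lies in degree $q-1$, and $\mathbb E\|\nabla U_q\|_F^2=q\|U_q\|_2^2$. The operator $T_tU(y)=\mathbb E\,U(e^{-t}y+\sqrt{1-e^{-2t}}\,x)$ multiplies $U_q$ by $e^{-qt}$. A scalar $L$-Lipschitz $h$ has variance at most $L^2$, and $\Pr[h\ge\mathbb Eh+s]\le e^{-s^2/(2L^2)}$.

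**(F2) Matrix Chernoff bound** [21]. Let $R_a$ be independent random orthogonal projections in dimension $D$, and $\mu=\|\sum\mathbb ER_a\|$. Then $\Pr[\|\sum R_a\|\ge s]\le D(e\mu/s)^s$ for $s\ge e\mu$.

**(F3) Bernstein's inequality** [3]. If a bounded function $h$ on $\mathbb R$ has Fourier transform supported in $[-\beta,\beta]$, then $\sup|h'|\le\beta\sup|h|$. By duality, this also holds for vector-valued $h$.

**(F4) Convex concentration** [5, Theorem 6.10]. A convex $L$-Lipschitz function $h$ of independent variables in $[-1,1]$ satisfies $\Pr[h>\mathbb Eh+s]\le e^{-s^2/(8L^2)}$.

## A Proof of Theorem 2

We begin with three Lemmata.

**Lemma 7.** *Let $U:\mathbb R^m\to\mathbb R^k$ be $L$-Lipschitz with $\mathbb E|U-\mathbb EU|^2\ge0.9k$. If $1-e^{-2t}\le1/(25L^2)$, then $\mathbb E\|T_t\nabla U\|_F^2\ge k/2$.*

*Proof.* We have $\sum_qq\|U_q\|_2^2\le kL^2$. So the degrees above $4L^2$ carry variance at most $k/4$, and the degrees $1\le q\le4L^2$ carry at least $0.65k$. For these, $e^{-2(q-1)t}\ge1-4/25$. Hence
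$$\mathbb E\|T_t\nabla U\|_F^2=\sum_qq\,e^{-2(q-1)t}\|U_q\|_2^2\ge0.84\cdot0.65\,k\ge k/2.\qquad\square$$

**Lemma 8.** *Frames exist.*

*Proof.* Take $\Omega$ independent Haar orthogonal matrices of order $k$, and cut each into $k/r$ groups of $r$ columns. The first identity in (3) is immediate.

For the $a$-th matrix, let $R_a$ be the orthogonal projection of $\mathbb R^{k\times k}$ onto the space of sums $\sum_iV_iA_iV_i^\top$, where $i$ ranges over its groups and each $A_i$ is traceless. The second sum in (3) equals $\langle M,\sum_aR_aM\rangle$.

The operator $\mathbb ER_a$ has trace at most $kr$, annihilates $I$, and commutes with orthogonal conjugation. The orthogonal complement of $I$ is the sum of two irreducible representations, the antisymmetric and the traceless symmetric matrices. Each has dimension at least $k^2/4$, so every nonzero eigenvalue of $\mathbb ER_a$ has at least that multiplicity.

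Thus $\|\mathbb ER_a\|\le4r/k$, and $\mu\le4\Omega r/k\le k^{-1/2}$ in (F2). We get $\Pr[\|\sum_aR_a\|\ge6]\le k^2\cdot k^{-3}<1$. $\square$

The next Lemma is a Gaussian relative of the stability estimates for conformal maps [16].

**Lemma 9.** *Let $\Phi:\mathbb R^r\to\mathbb R^r$ be Lipschitz, $r\ge2$, $t\sim N(0,I_r)$ and $\lambda=\frac1r\mathbb E\,\mathrm{tr}\nabla\Phi$. Then*
$$\mathbb E|\Phi(t)-\mathbb E\Phi-\lambda t|^2\le2\,\mathbb E\|\mathrm{Dev}\nabla\Phi\|_F^2 .$$

*Proof.* Both sides split over Hermite degrees. In degree one, $\Phi_1=Mt$, and the two expectations both equal $\|\mathrm{Dev}M\|_F^2$.

Let $q\ge2$. The adjoint of the divergence sends a scalar $h$ of degree $q-1$ to $(t_jh-\partial_jh)_{j\le r}$, whose squared norm is $(q-1+r)\|h\|_2^2$. So $\|\mathrm{div}\,\Phi_q\|_2^2\le(q-1+r)\|\Phi_q\|_2^2$, and
$$\mathbb E\|\mathrm{Dev}\nabla\Phi_q\|_F^2=q\|\Phi_q\|_2^2-\tfrac1r\|\mathrm{div}\,\Phi_q\|_2^2\ge(q-1)\big(1-\tfrac1r\big)\|\Phi_q\|_2^2\ge\tfrac12\|\Phi_q\|_2^2.\qquad\square$$

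**A random slice** — Adding unused latent coordinates, assume $m\ge k$. Let $\sigma=1/(5L)$ and write $z=\sqrt{1-\sigma^2}\,y+\sigma x$, with $y,x$ independent standard Gaussians. Put $J(y)=\mathbb E[\nabla U(z)\mid y]$.

From a singular value decomposition, choose measurably $O(y)\in\mathbb R^{m\times k}$ with orthonormal columns such that $\mathrm{tr}(JO)$ is the sum of the singular values of $J$. Since $\|J\|\le L$, Lemma 7 gives
$$\mathbb E\,\mathrm{tr}(JO)\ge\frac{\mathbb E\|J\|_F^2}{L}\ge\frac k{2L}.\tag{6}$$

Draw $i$ uniformly and independently. Put $W=O(y)V_i$ and $t=W^\top x$. Call $(y,i,x-Wt)$ the *slice*. Given the slice, $t$ is standard Gaussian in $\mathbb R^r$, and $z=z_0+\sigma Wt$ with $z_0$ fixed. Define
$$\Phi(t)=\sigma^{-1}V_i^\top U(z_0+\sigma Wt),\qquad\lambda=\tfrac1r\mathbb E_t\,\mathrm{tr}\nabla\Phi ,$$
where $\mathbb E_t$ is the expectation given the slice.

Almost surely $\nabla\Phi=V_i^\top MV_i$, where $M=\nabla U(z)O(y)$ is independent of $i$ and $\|M\|\le L$. The inequality in (3) gives $\mathbb E\|\mathrm{Dev}\nabla\Phi\|_F^2\le6kL^2/p=6rL^2/\Omega$. Applying Lemma 9 on each slice,
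$$\|\Phi(t)-\mathbb E_t\Phi-\lambda t\|_2\le L\sqrt{12r/\Omega}.\tag{7}$$
The identity in (3), with (6), gives $\mathbb E\lambda=\mathbb E\,\mathrm{tr}M/k\ge1/(2L)$. Since $\lambda\le L$,
$$\Pr[\lambda\ge1/(4L)]\ge1/(4L^2).\tag{8}$$

**Reading off $F$** — Put $o=\Lambda\sigma\,\mathbb E_t\Phi$ and $s=\Lambda\sigma\lambda$. Since $\Lambda V_i^\top U(z)=\Lambda\sigma\Phi(t)$, (5) and (7) yield
$$\|\alpha^{-1}Y_i(z)-F(o+st)\|_2\le\frac{2\sqrt{k/\Omega}}{\alpha\sqrt p}+\Pi\Lambda\sigma L\sqrt{\frac{12r}\Omega}\le3\Pi\Lambda\sqrt{\frac r\Omega}.$$
Here the norm averages over the slice as well as over $t$. By (8), some slice has $\lambda\ge1/(4L)$ and conditional error at most $2L$ times this bound. On it, $s\ge\Lambda/(20L^2)=S$. The map $A(v)=z_0+(\sigma/s)W(v-o)$ is 1-Lipschitz and sends $o+st$ to $z$. This proves Theorem 2. $\square$

## B Proof of Lemma 3

Asymptotics are for $n\to\infty$. All of $K,\Pi_j,r_j$ are fixed powers of $n$. Let $\varepsilon_j$ be the infimum of $r_j^{-1/2}\|G(x)-F_j(x)\|_2$ over $G\in\mathcal G(j,e^n,K)$, over $o$, and over $s\ge n$. Taking $G=0$ shows $\varepsilon_j\le\frac12$. We prove
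$$\varepsilon_0\ge12^{-1/2}-o(1),\qquad\varepsilon_{j-1}\le\varepsilon_j+o(1),$$
which suffices because $12^{-1/2}>\frac14$.

By Poisson summation, a Gaussian of variance $v\ge1$, reduced modulo 2, has a density within a factor $1\pm e^{-v}$ of uniform. So for standard Gaussian $t$ and $s\ge n$, the function $\psi(o+st)$ has second moment $\frac1{12}+o(1)$ and mean $o(1)$. Also $\mathbb E[t\psi(o+st)]=s\,\mathbb E\psi'(o+st)=o(1)$. Its projection on the affine functions is therefore $o(1)$, which gives the bound on $\varepsilon_0$.

Now let $j\ge1$, $k=r_j$ and $r=r_{j-1}$. Write $G=K\,g'\circ g$, where $g$ is the first layer and $g'$ is the composition of the others (the identity if $j=1$).

Give each set of unit vectors a *weight*. In case (R), this is the number of $w_1,w_2,\dots$ that it contains. In case (B), it is the $|\omega|\,d|\nu|$-measure of the frequencies with direction in the set. The total weight is at most $e^n$.

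**Step 1: smoothing the first layer** — Let $\Gamma$ be a standard Gaussian $k\times4n$ matrix. Say that $\Gamma$ *misses* a unit vector $w$ if all entries of $\Gamma^\top w$ are below $\frac12$ in absolute value. This has probability at most $0.39^{4n}\le e^{-3n}$. By Markov's inequality, we can fix $\Gamma$ so that $\|\Gamma\|_F^2\le8nk$ and the missed directions have weight at most $e^{-n}$.

Fix an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $\xi\in\mathbb R^{4n}$ have independent entries with this density. Put
$$\tau=\frac1{n^2K},\qquad\tilde g(x)=\mathbb E\,g(x+\tau\Gamma\xi).$$
Then $\tilde g$ is 1-Lipschitz, and
$$K\sup|\tilde g-g|=O(K\tau\|\Gamma\|_F)=o(\sqrt k).\tag{9}$$
If $w$ is not missed, the characteristic function of $\tau\langle w,\Gamma\xi\rangle$ vanishes outside $[-2/\tau,2/\tau]$. So smoothing removes all frequencies above $2/\tau$ from the terms of $g$ with direction $w$. The map $\tilde g$ is $C^1$ in both cases, since in case (R) no $w_i$ is missed.

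**Step 2: choosing a subspace** — Let $\sigma=n/\Lambda_j=(n^2\Pi_{j-1})^{-2}$. Write $x=y+\sigma x'$, with $y\sim N(o,(s^2-\sigma^2)I)$ and $x'$ an independent standard Gaussian.

The signs $\psi'(y_l)$ are independent, with means at most $e^{-n}$ in absolute value. The matrix $C=H\,\mathrm{diag}(\psi'(y))$ is orthogonal. For a fixed unit vector $w$, Hoeffding's inequality gives
$$\Pr\Big[\max_a|(Cw)_a|>n/\sqrt k\Big]\le2ke^{-n^2/8}\le e^{-3n}.$$
Call $y$ *regular* if the directions $w$ with $\max_a|(Cw)_a|>n/\sqrt k$ have weight at most $e^{-n}$. By Markov's inequality, $y$ is regular with probability at least $1-e^{-n}$.

Fix a regular $y$, and call a direction *exceptional* if it is of this kind or is missed. Write $g=g^0+g^1$, where $g^1$ collects the terms with exceptional directions. Their weight is at most $2e^{-n}<1$. So $g^1=0$ in case (R), and $g^1$ is $2e^{-n}$-Lipschitz in case (B). In both cases $g^0$ is 2-Lipschitz.

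Let $v$ be a unit vector in the row space of a block $C_I$. Every non-exceptional $w$ has $|\langle w,v\rangle|\le n\sqrt{r/k}$. So on any line parallel to $v$, the smoothed map $\tilde g^0$ has Fourier transform supported in $[-\beta,\beta]$, where
$$\beta=\frac{2n}{\tau}\sqrt{\frac rk}=\frac2{n^2K\sqrt r}.$$
Its first derivative along the line is bounded by 2. By (F3), its second derivative is bounded by $2\beta$. Hence, for every $x_0$ and every $h$ in the row space of $C_I$,
$$|\tilde g(x_0+h)-\tilde g(x_0)-\nabla\tilde g(x_0)h|\le\beta|h|^2+4e^{-n}|h|.\tag{10}$$

**Step 3: both sides lose a layer** — Draw $I$ uniformly. Put $t=C_Ix'$, $x_0=x-\sigma C_I^\top t$ and $o'=\Lambda_jH_I\psi(y)$. Given $(y,I,x_0)$, the vector $t$ is standard Gaussian in $\mathbb R^r$. Define
$$G'(v)=K\Big[g'\Big(\tilde g(x_0)+\tfrac\sigma n\nabla\tilde g(x_0)C_I^\top(v-o')\Big)\Big]_I\in\mathcal G(j-1,e^n,K).$$
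Use (9), averaged over $I$, and (10) with $h=\sigma C_I^\top t$. Since $\||t|^2\|_2\le2r$, we get
$$\big\|\mathbf 1_{y\text{ regular}}\,\big(G(x)_I-G'(o'+nt)\big)\big\|_2=o(\sqrt r).\tag{11}$$

We turn to the target. The error $\psi(x_l)-\psi(y_l)-\sigma\psi'(y_l)x_l'$ is at most $2\sigma|x'_l|$ in absolute value. It vanishes unless $\mathrm{dist}(y_l,\mathbb Z)\le\sigma|x'_l|$, which has probability at most $3\sigma|x_l'|$ given $x'$. So its second moment is at most $12\sigma^3\mathbb E|x'_l|^3\le20\sigma^3$. As $H$ is orthogonal and $\Lambda_j\sigma=n$,
$$\|F_j(x)_I-F_{j-1}(o'+nt)\|_2\le\Pi_{j-1}\Lambda_j\sqrt{20\sigma^3r}=\frac{\sqrt{20r}}n.\tag{12}$$

Given $(y,I,x_0)$, the $L^2$ distance between $G'(o'+nt)$ and $F_{j-1}(o'+nt)$ is at least $\varepsilon_{j-1}\sqrt r$. Combining this with (11) and (12),
$$\varepsilon_{j-1}\sqrt{1-e^{-n}}\le k^{-1/2}\|G(x)-F_j(x)\|_2+o(1),$$
uniformly in $G$, $o$ and $s$. This proves Lemma 3. $\square$

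## C Proof of Theorem 4

**Parameters** — Let $n$ be the power of two in $[d^c,2d^c)$. Put $\Pi=\Pi_\ell$ and $K=\Omega=(n^5\Pi)^2$. This is not circular, since $\Pi_\ell$ does not depend on $K$. Let $F=F_\ell$ and $r=r_\ell$.

Both $\Omega$ and $r$ are powers of $n$ with exponents $O(6^\ell)$. Choose $c$ so that $(4\Omega r)^2\le d^{\delta/4}$ for large $d$. Let $k$ be the largest multiple of $r$ with $k(1+\Omega)\le d$. Then $k\ge d/(2\Omega)\ge(4\Omega r)^2$.

Define $\Psi$ by (4) with $L=S=n$, so that $\Lambda=20n^3$. Let $\mathsf P_0$ be $\mathsf P_F$ padded with zero coordinates to dimension $d$. We write points of $\mathbb R^d$ as $(u,y,\cdot)$.

**A discriminator for $\mathsf P_0$** — Let $G=(U,Y,\cdot)\in\mathcal G(\ell,e^n,n)$, and suppose (5) holds. Theorem 2 gives a map $\alpha^{-1}Y_i\circ A$ that approximates $F$ within
$$6n\Pi\Lambda\sqrt{r/\Omega}=120\sqrt r/n$$
under some $N(o,s^2I)$ with $s\ge n$. Since $n/\alpha=20n^9\Pi^2\le K$, this map lies in $\mathcal G(\ell,e^n,K)$. That contradicts Lemma 3. So one of the two conditions in (5) fails.

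- If the first fails, take $h=-|u-\mathbb EU|$. Then $\mathbb E_{\mathsf Q_G}h\ge-\sqrt{0.9k}$. By the variance bound in (F1), $\mathbb E_{\mathsf P_0}h\le-\sqrt k+1$.
- If the second fails, take $h=|y-\Psi(u)|/\sqrt2$. It vanishes under $\mathsf P_0$. As $h\circ G$ is $n$-Lipschitz, (F1) gives $\mathbb E_{\mathsf Q_G}h\ge\sqrt{2k/\Omega}-n$.

In both cases $h$ is 1-Lipschitz and, for large $d$,
$$\mathbb E_{\mathsf Q_G}h-\mathbb E_{\mathsf P_0}h\ge\sqrt{k/\Omega}\ge d^{1/2-\delta/4}.\tag{13}$$

**The deep generator** — Put $y_0=\Omega^{-1/2}(V_i^\top u)_{i\le p}$, so that $|y_0|=|u|$. Unwinding the definition of $F_\ell$ gives $\Psi(u)=y_{\ell+1}$, where
$$y_{a+1}=O_a\,\frac{\psi(\kappa_ay_a)}{\kappa_a}\quad(0\le a\le\ell),\qquad\kappa_a=\Lambda\sqrt\Omega\;\Lambda_\ell\Lambda_{\ell-1}\cdots\Lambda_{\ell-a+1}.$$
Here $O_a$ is block-diagonal with Hadamard blocks, and $O_\ell=I$. Each step is 1-Lipschitz. Also $1\le\kappa_a\le1/\alpha\le\Omega$ and $\|y_a\|_2\le\sqrt d$.

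Let $T=d^{\delta/2}$. Replace each scalar function $\psi(\kappa_ax)/\kappa_a$ by the continuous function that agrees with it on $[-T,T]$ and is constant on either side. The new function is 1-Lipschitz and uses at most $2\Omega T+3$ ReLUs. It differs from the old one by at most $|x|/T$. The resulting map $\hat\Psi$ therefore satisfies $\|\hat\Psi(u)-\Psi(u)\|_2\le(\ell+1)\sqrt d/T$.

Let $\mathsf P$ be the law of $(u,\hat\Psi(u),0)+\zeta/T$, with $\zeta\sim N(0,I_d)$ independent of $u$. It has a smooth positive density.

We carry $u$ and $\zeta$ through the layers with two ReLUs per coordinate. The width is then at most $d(2\Omega T+7)\le d^{1+\delta}$. The initial map $(u,\zeta)\mapsto(u,y_0,\zeta)$ and the final addition of noise each have norm at most $\sqrt2$. This proves (i).

For type (B), replace $\psi$ instead by its Fejér mean of order $\lceil T^2\rceil$. This trigonometric polynomial is 1-Lipschitz and uniformly within $1/T$ of $\psi$. The Fourier coefficients of $\psi$ decay quadratically, so each layer has size $O(d\log d)$. The same bound on $\hat\Psi-\Psi$ holds.

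**The gap** — In both constructions, $W_1(\mathsf P,\mathsf P_0)\le(\ell+2)d^{1/2-\delta/2}$. So (13) gives
$$\mathbb E_{\mathsf Q_G}h-\mathbb E_{\mathsf P}h\ge d^{1/2-\delta},$$
which is the bound on $W_1$. Under both laws, $h$ is an $n$-Lipschitz function of a Gaussian vector. Threshold it halfway between its two means. By (F1), the two error probabilities sum to at most $2\exp(-d^{1-2\delta}/(8n^2))\le\exp(-d^{1-3\delta})$. This proves (ii). $\square$

## D Proof of Theorem 6

Notation in this Section is independent of the previous ones. Put
$$L=d^{1/2-\delta},\quad n=\lfloor d^{\delta/2}\rfloor,\quad k=\lfloor d/(2n^2)\rfloor,\quad p=kn,\quad R=\lceil8/\delta\rceil .$$
For large $d$, we have $nL^2\le k$ and $k+pn+2pR\le d$.

Write $\mathrm{avg}$ for the average over $i\le p$. For a matrix $J$ with $2k$ rows, put $[J]=\|J\|_F+\sqrt n\|J\|$. Let $a_1,\dots,a_p\in[-1,1]^n$ have independent entries, each the sine of a standard Gaussian.

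The target will oscillate in directions selected by the $a_i$. Lemma 10 shows that these directions are nearly orthogonal to all neurons, even after a linear change of variables that depends on $a$. Lemma 11 shows that such neurons cannot produce the oscillation.

**Lemma 10.** *There are $B_1,\dots,B_p\in\mathbb R^{2k\times n}$ with $\|B_i\|_F\le2\sqrt{kn}$ such that*

*(a) $\mathrm{avg}\,\|J^\top B_i\|^2\le64[J]^2$ for all $J$.*

*Moreover, let $\mathcal W\subset\mathbb R^m$ be any finite nonempty set of unit vectors, and $D=\log(3|\mathcal W|)$. With probability at least $1-d^{-2}$ over $a$, all $J\in\mathbb R^{2k\times m}$ satisfy*

*(b) $\mathrm{avg}\,|J^\top B_ia_i|\ge\frac14\sqrt n\,\|J\|_F$,*

*(c) $\mathrm{avg}\,\max_{w\in\mathcal W}|\langle J^\top B_ia_i,w\rangle|\le34\sqrt D\,[J]$.*

*Proof.* Take the $B_i$ standard Gaussian. The Frobenius bounds hold with probability $1-o(1)$.

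(a) For fixed unit vectors $e_i\in\mathbb R^n$, the matrix $M$ with columns $B_ie_i$ is standard Gaussian. The function $\sup_{[J]\le1}\|J^\top M\|_F$ is $n^{-1/2}$-Lipschitz in $M$, with mean at most $\mathbb E\|M\|\le2\sqrt p$. It exceeds $4\sqrt p$ with probability at most $e^{-2np}$. Take a union bound over all $e_i$ in a $\frac12$-net of size at most $5^n$. This gives (a) with probability $1-o(1)$.

(b) The entries of $a$ have second moment $(1-e^{-2})/2>0.43$. So all $|a_i|\ge\sqrt n/2$, except with probability $pe^{-n/16}$.

Given $a$, the vectors $g_i=B_ia_i/|a_i|$ are independent standard Gaussians. By symmetrization and contraction, $\inf_{|\theta|=1}\mathrm{avg}\,|\langle\theta,g_i\rangle|$ has mean at least $\sqrt{2/\pi}-2\sqrt{2k/p}\ge0.7$. It is $p^{-1/2}$-Lipschitz, so it is at least $\frac12$ except with probability $e^{-p/50}$.

On these events, $\mathrm{avg}\,|\langle\theta,B_ia_i\rangle|\ge\frac14\sqrt n|\theta|$ for all $\theta$. Apply this to the columns of $J$ and use Minkowski's inequality to get (b). By Markov's inequality, for all but an $o(1)$ fraction of the families $(B_i)$, (b) fails with probability at most $d^{-3}$ over $a$. Fix a family with all the properties obtained so far.

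(c) For fixed $w_1,\dots,w_p\in\pm\mathcal W$, let $Z(a)=\sup_{[J]\le1}\sum_i\langle J^\top B_ia_i,w_i\rangle$. It is convex, and $8\sqrt p$-Lipschitz by (a). Also
$$\mathbb EZ\le\mathbb E\Big\|\sum_iB_ia_iw_i^\top\Big\|_F\le\Big(\sum_i\|B_i\|_F^2\Big)^{1/2}\le2p .$$
By (F4), $\Pr[Z>2p+32p\sqrt D]\le e^{-2pD}$. There are at most $e^{pD}$ choices of $(w_i)$, and $D\ge1$. So (c) fails with probability at most $e^{-p}$. $\square$

**Lemma 11.** *Let $x$ be standard Gaussian, $\varphi$ real and Lipschitz, and $H=\|\nabla\varphi\|_2$. Let $e$ be a unit vector, and let $h_j$ be complex ridge functions whose directions satisfy $|\langle w_j,e\rangle|\le\beta$. For $T\ge0$, put $\eta=\|e^{\mathrm i\varphi}-\sum h_j\|_2+2^{-T/2}\sum\|h_j\|_2$. Then*
$$\langle\mathbb E\nabla\varphi,e\rangle\le\sqrt6\,\beta H+\sqrt{T+1}+\eta(H+1).$$

*Proof.* Take $e$ as the first axis. Expand $f=e^{\mathrm i\varphi}$ in the orthonormal Hermite basis, with coefficients $f_\gamma$ and total degree $|\gamma|$. Then $\sum|f_\gamma|^2=1$ and $\sum|\gamma||f_\gamma|^2=H^2$. Also
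$$\mathbb E\,\partial_1\varphi=\mathrm{Im}\,\mathbb E[\bar f\partial_1f]\le\sum\sqrt{\gamma_1+1}\,|f_\gamma||f_{\gamma+e}|\le\sum\sqrt{\gamma_1+1}\,|f_\gamma|^2 .$$
Let $\mathcal F=\{\gamma:\gamma_1>6\beta^2|\gamma|+T\}$. By Jensen's inequality, the indices outside $\mathcal F$ contribute at most $\sqrt6\beta H+\sqrt{T+1}$.

By the addition formula for Hermite polynomials, the squared mass of the degree-$q$ part of $h_j$ is distributed over $\gamma_1$ as $\mathrm{Bin}(q,\langle w_j,e\rangle^2)$. A binomial variable reaches a level $s$ that is at least six times its mean with probability at most $2^{-s}$. So the part of $h_j$ in $\mathcal F$ has norm at most $2^{-T/2}\|h_j\|_2$, and the part of $f$ in $\mathcal F$ has norm at most $\eta$. By Cauchy–Schwarz, $\mathcal F$ contributes at most $\eta\sqrt{H^2+1}$. $\square$

**The target** — Let $\rho=d^{-2}$ and $s(x)=\rho(\cos(x/\rho),\sin(x/\rho))\in\mathbb R^{2k}$ for $x\in\mathbb R^k$. The Jacobian $\nabla s$ has orthonormal columns. On $\mathcal K=\mathbb R^k\times[-1,1]^{pn}$, define
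$$q_i(x,a)=\langle B_ia_i,s(x)\rangle .$$
Then $q_i$ is $d$-Lipschitz, $|\nabla_aq_i|\le1/d$, and $\nabla_xq_i=\nabla s(x)^\top B_ia_i$ is $d^3$-Lipschitz.

Put $\Lambda_j=d^{10j+1}$ for $1\le j\le R$, and $\alpha=d^{-10R-3}$. The map $\Psi=(\alpha e^{\mathrm i\Lambda_jq_i})_{i,j}$, with values in $\mathbb R^{2pR}$, is 1-Lipschitz. Let $u^*=(x^*,a)$ with $x^*\sim N(0,I_k)$ independent of $a$, and let $\mathsf P'$ be the law of $(u^*,\Psi(u^*),0)$.

A first layer computes $(u^*,d^{-2}q(u^*))$, because a product of two sinusoids is a sum of two sinusoids. A second layer applies the exponentials. Both have polynomial size and are $\sqrt2$-Lipschitz. So the generator lies in $\mathcal G(2,d^C,2)$.

**Reduction to ridge sums** — Suppose $G$ is as in the Theorem and $W_1(\mathsf Q_G,\mathsf P')<d^{-C}$. Let $Z$ be the distance between the two samples in an optimal coupling. By (F1), $\|Z\|_4=O(d)$. Hölder's inequality $\|Z\|_2^3\le\|Z\|_1\|Z\|_4^2$ then gives $\|Z\|_2\le\alpha d^{-11}$ for $C$ large enough.

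We claim that $G$ is within $\alpha d^{-11}$ in $L^2$ of a sum of at most $N^3$ ridge functions whose $L^2$ norms sum to at most $e^d$.

- For a ReLU network, merge the units that share a hyperplane. Write $G$ as an affine map plus $\sum c_j\max(\langle w_j,z\rangle-b_j,0)$, with $|w_j|=1$ and $b_j\ge0$. The Jacobian jumps by $c_jw_j^\top$ across the $j$-th hyperplane, so $|c_j|\le2L$.
- For type (B), we have $\|e^{\mathrm i\langle\omega,z\rangle}-1\|_2\le|\omega|$. Sample $\lceil(LNd^{11}/\alpha)^2\rceil$ frequencies in proportion to $|\omega|\,d|\nu|$, as in [2]. Some such sample achieves the required accuracy, with norms summing to at most $LN$.

In both cases the affine part is a sum of $d$ ridge functions of norm $Nd^{O(1)}$, because $G$ is $L$-Lipschitz and $\|G\|_2=O(\sqrt d)$. This proves the claim. Let $\mathcal W$ be the set of directions used, so that $D=O(d^{\delta/3})$.

Let $U$ be the nearest-point projection on $\mathcal K$ of the first $k+pn$ outputs of $G$. It is $L$-Lipschitz, and $\|U-u^*\|_2\le\alpha d^{-11}$. Since $\Psi$ is 1-Lipschitz, each $e^{\mathrm i\Lambda_jq_i(U)}$ is within $d^{-10}$ in $L^2$ of a sum of ridge functions with directions in $\mathcal W$ and norms summing to at most $e^{2d}$.

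**Choosing a scale** — Let $X$ be the first $k$ coordinates of $U$, and $\mathcal E(t)=\mathbb E\|T_t\nabla X\|_F^2$. Put $t_j=d^{-20(j+1)}$ for $0\le j\le R$. By Lemma 7, $k/2\le\mathcal E(t_j)\le kL^2$. So some $j\ge1$ satisfies
$$\mathcal E(t_j)\le\kappa\,\mathcal E(t_{j-1}),\qquad\kappa=d^{\delta/8}.$$
Let $\tilde U=T_{t_j}U$ and $\tilde X=T_{t_j}X$. Then $\tilde U$ is $L$-Lipschitz, takes values in $\mathcal K$, and satisfies $\|\tilde U-U\|_2\le d\sqrt{t_j}$ by (F1). Replacing $U$ by $\tilde U$ changes $e^{\mathrm i\Lambda_jq_i(U)}$ by at most $d^{-7}$ in $L^2$.

Put $t=t_{j-1}-t_j$ and $\sigma^2=1-e^{-2t}\in[t_{j-1},2t_{j-1}]$, so that $\Lambda_j\sigma\ge d$. Take independent standard Gaussians $y,x,x'$, and set $z=e^{-t}y+\sigma x$ and $z'=e^{-t}y+\sigma x'$. Couple $u^*$ with $z'$ as above, independently of $x$. Then $x$ is independent of $(y,u^*)$.

By (F1), $\|U(z)-U(z')\|_2\le\sigma L\sqrt{2d}$. Hence $\|\tilde U(z)-u^*\|_2\le4d^{-9}$. The chain rule now gives
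$$\nabla(q_i\circ\tilde U)(z)=M^\top B_ia_i+\Delta_i,\qquad M=\nabla s(x^*)\nabla\tilde X(z),\qquad\|\Delta_i\|_2\le L(4d^{-6}+d^{-1})\le1 .$$

**The contradiction** — Condition on $(y,u^*)$, and write $\mathbb E_x$ for the remaining expectation. Put
$$J=\mathbb E_xM,\quad v_i=J^\top B_ia_i,\quad m_i=\max_{w\in\mathcal W}|\langle v_i,w\rangle|,\quad H_i^2=\mathbb E_x|\nabla(q_i\circ\tilde U)(z)|^2\le d^4 .$$
A ridge function of $z$ is a ridge function of $x$ with the same direction. When $v_i\ne0$, apply Lemma 11 to $\varphi(x)=\Lambda_jq_i(\tilde U(z))$, with $e=v_i/|v_i|$ and $T=8d$. Its error term $\eta_i$, a function of $y$, satisfies $\|\eta_i\|_2\le2d^{-7}+2^{-4d}e^{2d}$. Dividing by $\Lambda_j\sigma\ge d$ yields
$$|v_i|\le\sqrt6\,\frac{m_iH_i}{|v_i|}+\theta_i,\qquad\theta_i=(\mathbb E_x|\Delta_i|^2)^{1/2}+1+2d^2\eta_i,\qquad\|\theta_i\|_2\le3 .$$
So $|v_i|\le(\sqrt6\,m_iH_i)^{1/2}+\theta_i$, which also holds when $v_i=0$. By Cauchy–Schwarz,
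$$(\mathrm{avg}\,|v_i|)^2\le5\,(\mathrm{avg}\,m_i)(\mathrm{avg}\,H_i)+2(\mathrm{avg}\,\theta_i)^2.\tag{14}$$

Let $E=\mathbb E\|J\|_F^2=e^{-2t_j}\mathcal E(t_{j-1})\ge k/3$. By the choice of $j$, $\mathbb E\|M\|_F^2\le\kappa E$. Both $J$ and $M$ have operator norm at most $L\le\sqrt{k/n}$, so $\mathbb E[J]^2=O(E)$ and $\mathbb E[M]^2=O(\kappa E)$. Lemma 10(a) then gives $\|\mathrm{avg}\,H_i\|_2=O(\sqrt{n\kappa E})$.

Integrate (14) over the event where (b) and (c) hold. Its complement contributes at most $kL^2d^{-2}\le1$ to $E$. We obtain
$$\frac n{16}(E-1)\le O\big(\sqrt{Dn\kappa}\big)\,E+18 .$$
So $D$ is at least a constant times $n/\kappa$, which has order $d^{3\delta/8}$. This contradicts $D=O(d^{\delta/3})$ and proves Theorem 6. $\square$
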